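\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\mainmatter

\title{Dominating Sets of Random Digraphs: The Threshold of Local Algorithms at Large Arc Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Threshold of Local Algorithms for Dominating Sets}
\institute{}
\maketitle

\begin{abstract}
We determine how small a dominating set local algorithms can construct in an Erd\H{o}s--R\'enyi digraph or graph with $N$ vertices and large constant arc density $\alpha$. In units of $N/\alpha$, and up to errors that vanish as $\alpha\to\infty$, the minimum size is $\ln\alpha-2\ln\ln\alpha$. The greedy algorithm reaches $\ln\alpha-\ln\ln\alpha+C_*$, with an explicit constant $C_*\approx-1.133$. We prove that this value, including its constant term, cannot be improved by any algorithm that is stable under resampling a small fraction of the input. Nor can it be improved by any local algorithm of radius up to $\ln N/(10\ln\ln N)$, even with $\sqrt N$ bits of global advice. This covers belief-propagation decimation with a fixed decimation fraction and $o(\ln N/\ln\ln N)$ parallel sweeps per step. The same formula gives the optimal density of factor-of-i.i.d.\ dominating sets on regular trees of large degree.
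\end{abstract}

\section{Introduction}

A vertex set $\Gamma$ dominates a digraph $D$ if every vertex outside $\Gamma$ receives an arc from $\Gamma$. Finding a minimum dominating set (MDS) is NP-hard, so in practice one relies on heuristics. Habibulla, Zhao and Zhou \cite{HZZ}, continuing \cite{ZHZ}, compared three of them on random digraphs: a greedy algorithm, a hybrid of greedy steps and leaf removal, and belief-propagation decimation (BPD). In their experiments BPD was the best and nearly matched the replica-symmetric estimate of the minimum. They suggested that more refined message passing could do better still. Can such algorithms reach the minimum, and how much can they gain over the greedy one? We answer both questions at large arc density, for algorithms that use a limited number of rounds.

Let $V=\{1,\dots,N\}$ and $p=\alpha/N$. Each unordered pair of vertices independently receives a \emph{state}, namely the set of arcs joining it, and each arc is present with probability $p$. We treat three ensembles together: two opposite arcs may be mutually exclusive, independent, or always present together. The first is the binomial version of the Erd\H{o}s--R\'enyi (ER) digraph of \cite{HZZ}, and the third is the undirected graph $G(N,p)$. Put
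\begin{equation}\label{eq:T}
L=\ln\alpha,\qquad T=L-\ln L+C_*,\qquad
C_*=\int_1^\infty\frac{\ln(r\ln r-r+1)}{r^2}\,dr .
\end{equation}
Numerically $C_*\approx-1.133$. ``With high probability'' (whp) refers to $N\to\infty$ at fixed $\alpha$.

The \emph{impact} of a vertex is the number of vertices that it would newly dominate. The \emph{greedy algorithm} repeatedly adds to $\Gamma$ a uniformly random vertex of highest impact.

\begin{theorem}\label{thm:sizes}
For every $\varepsilon>0$ and every fixed $\alpha\ge\alpha_0(\varepsilon)$, whp
\begin{enumerate}
\item[(a)] the MDS size is within $\varepsilon N/\alpha$ of $(L-2\ln L)N/\alpha$;
\item[(b)] the size of the greedy dominating set is within $\varepsilon N/\alpha$ of $TN/\alpha$.
\end{enumerate}
\end{theorem}

Algorithms may use a random seed independent of $D$. An algorithm is \emph{local of radius $r$} if its decision at a vertex depends only on the seed and on the labelled digraph induced by the ball of radius $r$ around that vertex. Distances and degrees ignore directions. \emph{Advice} is a bit string shown to all vertices, and it may be an arbitrary function of $D$ and the seed. An algorithm is \emph{stable} if there is an integer $n$, independent of $N$, with the following property: when each pair is resampled with probability $1/n$ and the seed is kept, whp the output changes in at most $N/(\alpha L)$ vertices. Our main result is the following.

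\begin{theorem}\label{thm:main}
Let $\varepsilon>0$ and fix $\alpha\ge\alpha_0(\varepsilon)$. Consider an algorithm that is either
\begin{enumerate}
\item[(a)] local of radius at most $\ln N/(10\ln\ln N)$, with at most $\sqrt N$ bits of advice, or
\item[(b)] stable.
\end{enumerate}
Then whp its output is not a dominating set of size at most $(T-\varepsilon)N/\alpha$. Conversely, some stable local algorithm of constant radius, without advice, whp finds a dominating set of size at most $(T+\varepsilon)N/\alpha$.
\end{theorem}

Thus these algorithms gain only $o(N/\alpha)$ vertices over the greedy one, and they miss the minimum by at least $(\ln\ln\alpha+C_*-o(1))N/\alpha$. In Sec.~\ref{sec:greedy} we analyze the greedy algorithm, and in Sec.~\ref{sec:tree} we prove the geometric obstruction behind Theorem~\ref{thm:main}. In Sec.~\ref{sec:alg} we deduce that theorem and apply it to BPD (Corollary~\ref{cor:bpd}) and to regular trees (Theorem~\ref{thm:tree}). The Appendix contains three large-deviation estimates and the proof of Theorem~\ref{thm:sizes}(a).

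The value in Theorem~\ref{thm:sizes}(a) is the first-moment threshold. It is known to be extremely accurate for much denser undirected graphs \cite{GLS,BWZ}, and we confirm it at constant density by Frieze's method \cite{Frieze}. The greedy algorithm for random hitting set was analyzed up to constant factors in \cite{ADG}, and random maximum coverage was studied in \cite{LZ,BCS}. Our lower bound belongs to the overlap gap method of Gamarnik and Sudan \cite{GS}, with which Rahman and Vir\'ag \cite{RV} found the leading order of local independent sets. We use its branching form, due to Huang and Sellke \cite{HS}, which has also been applied to dense-limit constraint satisfaction \cite{JMSS} and to online graph alignment \cite{DGH}. We take two ideas from \cite{HS2,Subag,HSS}: following the martingale of the output, and using many replicas to pay for a union bound over their centre.

The difficulty here is precision. The gap is a vanishing fraction of the solution, and we need an error $o(1)$ in a quantity of order $L$. Moreover, at constant density the martingale has coordinates on all scales between $1/\alpha$ and $1$. We find a scale that is nearly empty. Vertices above it carry too little entropy to help, and vertices below it are on average no better than greedy choices.

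Following \cite{HZZ}, $\partial a^+$ and $\partial a^-$ denote the predecessors and successors of $a$. Vertices of $\Gamma$ are \emph{occupied}, and vertices dominated by $\Gamma$, including its own members, are \emph{observed}. We identify sets with indicator vectors, write $\#\Gamma$ for cardinality, and use the normalizations
\[
|z|=p\sum_j|z_j|,\qquad\langle z,z'\rangle=p\sum_jz_jz'_j,\qquad\|z\|^2=\langle z,z\rangle .
\]
For $z\in[0,1]^V$ put
\[
u_a(D,z)=(1-z_a)\prod_{j\in\partial a^+}(1-z_j),\qquad U(D,z)=p\sum_au_a(D,z)\le\alpha .
\]
For a set $\Gamma$, $U(D,\Gamma)$ is the normalized number of unobserved vertices. These functions are decreasing and multilinear in $z$, so independent unbiased rounding of the coordinates preserves their means. We always take $\alpha$ large and then $N$ large. Unless their argument involves $N$ alone, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to\infty$.

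\section{The Greedy Algorithm and Its Local Simulation}\label{sec:greedy}

When $U=\lambda L$, the highest impact will be about $L\kappa(\lambda)$, and the remaining cost about $\Psi(\lambda)$, where
\[
\kappa(\lambda)=\min_{\theta>0}\frac{1+\lambda(e^\theta-1)}{\theta},\qquad
\Psi(\lambda)=\int_0^\lambda\frac{ds}{\kappa(s)} .
\]
Let $\varphi(r)=r\ln r-r+1$. The minimizer $\theta(\lambda)$ solves $\lambda\varphi(e^\theta)=1$, and $\kappa(\lambda)=\lambda e^{\theta(\lambda)}$. We have $\varphi(e^\theta)\ge\theta^2/2$ for all $\theta>0$, and $\varphi(e^\theta)\le\theta^2$ for $\theta\le1$. Hence
\begin{equation}\label{eq:kappa}
\min(1,\lambda^{-1/2})\le\theta(\lambda)\le\sqrt{2/\lambda},\qquad
\sqrt{\lambda/2}\le\kappa(\lambda)\le1+2\lambda .
\end{equation}
Since $\kappa$ increases, $\Psi$ is concave and so subadditive. Also $\Psi(\lambda)\le\sqrt{8\lambda}$. As a function of $\ln\lambda$, $\Psi$ is convex, with slope $\lambda/\kappa(\lambda)=e^{-\theta(\lambda)}\in(0,1)$.

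Substituting $s=1/\varphi(r)$ and integrating by parts gives $\Psi(\lambda)=(\ln\lambda)/r_0+\int_{r_0}^\infty r^{-2}\ln\varphi(r)\,dr$, where $r_0=e^{\theta(\lambda)}$. Therefore
\begin{equation}\label{eq:limit}
\Psi(\lambda)-\ln\lambda\ \text{ decreases to }C_*\text{ as }\lambda\to\infty .
\end{equation}

\subsection{Upper bound}

We prove a form of the bound that tolerates changes to the digraph.

\begin{lemma}\label{lem:greedy}
Whp the following holds for every digraph $D'$ on $V$ that contains all but at most $N/\alpha^2$ arcs of $D$: every run of the greedy algorithm on $D'$ ends with $|\Gamma|\le T+o(1)$.
\end{lemma}

\begin{proof}
We claim that for every set $W$ with $w=|W|\ge L^{-1/2}$, some vertex of $D'$ has at least $f(w)$ successors in $W$, where
\[
f(w)=\begin{cases}(1-L^{-2})\,w&\text{if }w>L^2,\\(1-2L^{-1/4})\,L\kappa(w/L)&\text{if }w\le L^2.\end{cases}
\]
By the Chernoff and Chebyshev inequalities, with probability $1-O(1/N)$ at most $N/\alpha^2$ vertices of $D$ have in-degree below $(1-L^{-3})\alpha$. Counting the arcs of $D'$ into $W$ then proves the claim for $w>L^2$.

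For $w\le L^2$ put $h=L-7\ln L$, $r=e^{\theta(w/h)}$ and $m=\lfloor wr\rfloor$. Then $wr=h\kappa(w/h)$ and $w\varphi(r)=h$. From $\varphi(r)\le(r-1)^2/2$ we get $w(r-1)\ge\sqrt{2wh}>1$. So $w\le m\le3L^2$, and (\ref{eq:kappa}) gives $m\ge h\kappa(w/L)-1\ge f(w)$. By Stirling's formula a Poisson variable of mean $w$ equals $m$ with probability at least
\[
\frac{e^{-w\varphi(m/w)}}{e\sqrt m}\ge\frac{e^{-h}}{5L}\ge\frac{2L^5}{\alpha}.
\]
The vertices outside $W$ therefore have $m$ successors in $W$ independently, each with probability at least $L^5/\alpha$. More than $N/\alpha^2$ of them do so, except with probability $\exp(-L^5/(16p))$. There are at most $\exp(L^3/p)$ such sets $W$, so the claim follows.

While $U\ge L^{-1/2}$, a greedy step raises $|\Gamma|$ by $p$ and lowers $U$ by at least $pf(U)$. Afterwards it lowers $U$ by at least $p$. Since $f$ increases on each of its two ranges,
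\[
|\Gamma|\le\frac{\ln(\alpha/L^2)}{1-L^{-2}}+\frac{\Psi(L)}{1-2L^{-1/4}}+L^{-1/2}+2p=T+o(1)
\]
by (\ref{eq:limit}).\qed
\end{proof}

\subsection{Local simulation}

We use random priorities, in the manner of Nguyen and Onak \cite{NO}. Give each vertex $j$ independent uniform clocks $t_{j,m}\in[0,1]$, $m\ge1$. Process the \emph{events} $(j,m)$ with $m\le\deg(j)+1$ by decreasing level $m$, and within a level by increasing clock. At event $(j,m)$, occupy $j$ if its impact is at least $m$. Impacts never increase, so this is exactly the greedy algorithm.

The decision at an event depends only on earlier events within distance two. A \emph{chain from $j$} is a sequence of events, starting at $j$, in which each event is earlier than the previous one and within distance two of it. Call $j$ \emph{$r$-settled} if every chain from $j$ has at most $r$ events. The ball of radius $2r+1$ shows whether $j$ is $r$-settled and, if it is, whether $j$ becomes occupied.

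\begin{lemma}\label{lem:local}
In a regular tree or a Poisson Galton--Watson tree, the root is almost surely $r$-settled for some $r$.
\end{lemma}

\begin{proof}
Otherwise K\H{o}nig's lemma gives an infinite chain. Its levels are nondecreasing. So either its degrees tend to infinity, or its level is eventually a constant $m$ and its clocks converge.

Fix $\sigma>0$ and consider countably many markings of the tree. One marks the vertices of degree at least $1/\sigma$. Each of the others marks the $j$ for which $t_{j,m}$ lies in an interval of length $\sigma$, for a given $m$ and a given rational left endpoint. A tail of the chain is marked in one of these markings. The chain visits each vertex finitely often, so it escapes along a ray. All but finitely many vertices of this ray are within distance one of a marked vertex.

Fix a marking, and count the paths of length $2s$ from the root whose last $s$ vertices have this property. The subtrees hanging off a path are independent, so the property is independent at path vertices spaced three apart. The expected count is thus at most $c^{2s}\rho(\sigma)^{\lfloor s/3\rfloor}$, where $c$ is the mean degree of the root and $\rho(\sigma)\to0$ as $\sigma\to0$, uniformly over the markings. For small $\sigma$ this tends to zero with $s$.\qed
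\end{proof}

\section{Replica Trees and the Algorithmic Barrier}\label{sec:tree}

Call a set $\Gamma$ \emph{$\varepsilon$-good} for $D$ if
\[
|\Gamma|+\Psi\bigl(U(D,\Gamma)/L\bigr)\le T-\varepsilon .
\]
This includes every dominating set of size at most $(T-\varepsilon)N/\alpha$, and it implies $|\Gamma|\le L$.

Fix integers $n,b$ and a probability distribution on the colours $1,\dots,n$. Independently, give each pair of vertices a colour and $b$ independent states, each distributed as in $D$. For a \emph{leaf} $\ell\in\{1,\dots,b\}^n$, let $D_\ell$ be the digraph in which each pair of colour $c$ takes its state number $\ell_c$. We call $(D_\ell)$ a \emph{grid} of depth $n$ and side $b$. Each $D_\ell$ is a copy of $D$, and their joint law is invariant under permutations of $V$. Leaves that pairwise differ in every coordinate carry independent digraphs.

The \emph{pattern} of a pair $(\ell,\ell')$ is the list of signs of $\ell_c-\ell'_c$, each in $\{-,0,+\}$. A family of sets $(\Gamma_\ell)$ is \emph{$\xi$-homogeneous} if the overlaps $\langle\Gamma_\ell,\Gamma_{\ell'}\rangle$ of any two pairs with the same pattern differ by at most $\xi$. For a uniformly random leaf define
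\[
x_d=\E[\Gamma_\ell\mid\ell_1,\dots,\ell_d],\qquad q_d=\E\|x_d\|^2\qquad(0\le d\le n).
\]
We call the prefix $(\ell_1,\dots,\ell_d)$ the \emph{node at depth $d$}. The numbers $q_d$ increase with $d$. The family is \emph{gapless} if $q_d-q_{d-1}\le2/L$ for all $d$.

\begin{proposition}\label{prop}
Let $\varepsilon>0$ and $\alpha\ge\alpha_0(\varepsilon)$. For every $n$ there are $\xi>0$ and $b$, with $\xi+nL/b\le1/(2L)$, such that the following holds whp, uniformly in the colour distribution. The grid of depth $n$ and side $b$ admits no gapless $\xi$-homogeneous family in which every $\Gamma_\ell$ is $\varepsilon$-good for $D_\ell$.
\end{proposition}

\subsection{Three uniform estimates}

Set
\[
\omega=L^{-1/40},\qquad J=\lceil\sqrt L\rceil,\qquad\beta=2^{-\lceil6L\rceil}.
\]
A \emph{scale} is a number $\eta=2^{-m}$ with $J<m\le2J$, and we write $K=1/\eta$. Note that $\beta/\eta\le\alpha^{-4}$.

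A \emph{star} consists of a vector $z\in\{0,\beta,2\beta,\dots,1\}^V$, with support $H$, and sets $R^1,\dots,R^K\subseteq H$. Let $Q$ be the law of the following random star. Each $z_j$ is independently zero with probability $1-1/\alpha$, and is otherwise uniform on the nonzero values. Given $z$, the $R^k_j$ are independent Bernoulli variables of mean $z_j$. We consider only stars of positive probability, and define their \emph{complexity} as $\Lambda=1-p\ln Q(z,R^1,\dots,R^K)$. Then
\begin{equation}\label{eq:Lambda}
\Lambda\le3+6L|H|-p\sum_{k=1}^K\sum_{j\in H}\bigl[R^k_j\ln z_j+(1-R^k_j)\ln(1-z_j)\bigr].
\end{equation}

The \emph{label} of $j$ is $(z_j,R^1_j,\dots,R^K_j)$. An \emph{ideal label} consists of a uniformly chosen coordinate of $z$, followed by $K$ independent Bernoulli variables with that mean. The star is \emph{regular} if the label of a uniform vertex is within total variation distance $\tau=e^{-K}/(2\alpha(1+K\alpha))$ of an ideal label.

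The next three lemmas hold whp for any fixed depth and side, uniformly in the colour distribution. They are proved in the Appendix.

\begin{lemma}\label{lem:root}
Let $k\in\{1,\lceil L^6\rceil\}$. For all leaves $\ell^1,\dots,\ell^k$ that pairwise differ in every coordinate, and all $z\in[0,1]^V$ with $|z|\le L$ and $k\alpha e^{-\|z\|^2}\ge L^6$,
\[
\frac1k\sum_{i=1}^kU(D_{\ell^i},z)\ge(1-3/L)\,\alpha e^{-|z|}.
\]
\end{lemma}

The second lemma limits what can be gained by choices inside $H$.

\begin{lemma}\label{lem:old}
For all scales, all digraphs $D^1,\dots,D^K$ of the grid (repetitions allowed) and all regular stars,
\[
\sum_{k=1}^K\bigl[(1-\omega^5)U(D^k,z)-U(D^k,R^k)\bigr]_+\le(2\Lambda+1)/\omega^5 .
\]
\end{lemma}

The third limits the impacts of vertices outside $H$. Let $\Theta$ be the set of integer powers of $1+1/L$ in $[1/\alpha,L]$, so that $\#\Theta\le2L^2$. Put $L'=L+\ln(2L^2)$, $g_j(D,z)=\sum_{a\in\partial j^-}u_a(D,z)$, and
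\[
e_j(D,z)=\max_{\theta\in\Theta}\bigl[\theta g_j(D,z)-(e^\theta-1)U(D,z)-L'\bigr]_+ .
\]

\begin{lemma}\label{lem:new}
For all scales, all digraphs $D^1,\dots,D^K$ of the grid and all stars,
\[
p\sum_{j\notin H}\max_ke_j(D^k,R^k)\le2\Lambda+K .
\]
\end{lemma}

\subsection{Proof of Proposition \ref{prop}}

Fix a grid for which the three lemmas hold and every $D_\ell$ has at most $2\alpha N$ arcs. Suppose that a forbidden family exists. From now on, probabilities refer only to random leaves and auxiliary roundings. We choose $\xi$ and $b$ so that $\zeta=n(\xi+L/b)$ is sufficiently small in terms of $\alpha$.

\paragraph{Step 1: the martingale has no preferred direction.}
By homogeneity, $|x_d|$ is always within $\xi$ of $q_n\le L$, and $\|x_d\|^2$ is always within $\xi$ of $q_d$.

Consider the Gram matrix of the $b$ possible values of $x_d$ below a given node at depth $d-1$. Its entries lie in $[0,L]$. Its diagonal entries agree up to $\xi$, and so do its off-diagonal entries. After the vectors are centred, the matrix therefore has operator norm at most $L+b\xi$. So the conditional variance of $\langle x_d,v\rangle$ is at most $(L/b+\xi)\|v\|^2$. Summing over depths gives, for $d\le d'$ and any $v$ determined by the node at depth $d$,
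\begin{equation}\label{eq:spread}
\E\bigl[\langle x_{d'}-x_d,v\rangle^2\mid\ell_1,\dots,\ell_d\bigr]\le\zeta\|v\|^2 .
\end{equation}

\paragraph{Step 2: choice of depths and scale.}
Let $d_0$ be the largest $d$ with $q_d\le L-7\ln L$, or $0$ if there is none. Since the family is gapless, $q_n-q_{d_0}\le8\ln L$. For the same reason we can choose $d_0<d_1<\dots<d_I=n$ with
\[
q_{d_{i+1}}-q_{d_i}\le\omega^4,\qquad I=O(\omega^{-4}\ln L).
\]
Here $I=0$ is allowed. Write $X_i=x_{d_i}$, and $\E_i$ for expectation given the node at depth $d_i$. By Step 1,
\begin{equation}\label{eq:soft}
\langle X_i,1-X_i\rangle=|X_i|-\|X_i\|^2\le9\ln L .
\end{equation}

For a scale $\eta$ let $H_i=\{j:X_{i,j}\ge\eta\}$. For $s\in[0,1]$, the sum of all scales not exceeding $s$ is at most $\min(2s,2^{-J})\le4s(1-s)+2^{1-J}s$. By (\ref{eq:soft}), the sum of $\eta|H_i|$ over the $J$ scales is $O(\ln L)$. We can therefore fix one scale with
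\begin{equation}\label{eq:scale}
\E\sum_{i<I}\eta|H_i|=O(I\ln L/J)=O(L^{-2/5}\ln^2L).
\end{equation}

Define three vectors:
\begin{itemize}
\item $z_i$ is $X_i$ rounded down to multiples of $\beta$ on $H_i$, and zero elsewhere;
\item $z_i'$ has coordinates $X_{i+1,j}\,z_{i,j}/X_{i,j}$ on $H_i$, and is zero elsewhere;
\item $y_i$ equals $z_{i+1}$ outside $H_i$, and is zero on $H_i$.
\end{itemize}
Then $z_i$ has support $H_i$, $\E_iz_i'=z_i$ and $z_I=\Gamma_\ell$. Coordinatewise,
\begin{equation}\label{eq:sandwich}
z_i'+y_i-\eta H_i\le z_{i+1}\le z_i'+y_i+\beta/\eta .
\end{equation}

\paragraph{Step 3: two error terms.}
Put
\begin{align*}
A_i&=\bigl[(1-\omega^5)U(D_\ell,z_i)-U(D_\ell,z_i')\bigr]_+,\\
F_i&=p\sum_{j\notin H_i}X_{i+1,j}\,e_j(D_\ell,z_i').
\end{align*}
To bound them, fix a node at depth $d_i$ and draw $K$ independent leaves $\ell^k$ below it. Round each $z_i'(\ell^k)$ independently to a set $R^k$. This gives a random star with centre $z_i$ and $\E_iR^k=z_i$.

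We first check regularity. If $v\in[0,1]^V$ is independent of $R^k$, then (\ref{eq:spread}) and the independence of the rounding give $\E_i\langle R^k-z_i,v\rangle^2\le(\zeta+p)\alpha$. The frequency of a label with first entry $s$ is $\alpha^{-1}\langle\{j:z_{i,j}=s\},f_1\cdots f_K\rangle$, where each $f_k$ is $R^k$ or $1-R^k$. Replace the factors one at a time by their means. Each replacement changes the frequency by at most $\sqrt{\zeta+p}$ in expectation, and the end result is the ideal frequency. The number of labels is bounded in terms of $\alpha$. So for small $\zeta$ the star is regular with probability at least $1-1/\alpha$.

Next we bound the complexity. The last term of (\ref{eq:Lambda}), with its sign, has mean $Kp\sum_j\mathrm{ent}(z_{i,j})$, where $\mathrm{ent}$ is the binary entropy. Considering $s\le1/2$ and $s>1/2$ separately shows that $\mathrm{ent}(s)\le2s(1-s+\eta)\ln(e/\eta)$ for $s\in[\eta,1]$. With (\ref{eq:soft}) this gives
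\begin{equation}\label{eq:ELambda}
\E_i\Lambda/K\le6L\eta|H_i|+O(\sqrt L\ln L).
\end{equation}

By multilinearity, Jensen's inequality and Lemma~\ref{lem:old},
\[
\E_iA_i\le\frac{2\E_i\Lambda+1}{K\omega^5}+1 ,
\]
where the last term accounts for irregular stars.

For $F_i$, let replica $k$ mark each vertex $j\notin H_i$ with probability $X_{i+1,j}(\ell^k)$, using fresh randomness. The replicas are independent, and each marks $j$ with overall probability $X_{i,j}<1/K$. Restricting to the events that exactly one replica marks $j$, and using Jensen's inequality for the rounding, we get
\[
\E_i\max_ke_j(D_{\ell^k},R^k)\ge K(1-1/K)^{K-1}\,\E_i\bigl[X_{i+1,j}\,e_j(D_\ell,z_i')\bigr].
\]
So Lemma~\ref{lem:new} gives $\E_iF_i\le3(2\E_i\Lambda/K+1)$. By (\ref{eq:scale}) and (\ref{eq:ELambda}),
\[
\E\sum_iF_i=O(L^{3/5}\ln^2L),\qquad\E\sum_iA_i=O(L^{3/5+1/8}\ln^2L).
\]

\paragraph{Step 4: choice of a leaf.}
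By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:errors}
\sum_iA_i\le L^{3/4},\qquad\sum_iF_i\le L^{2/3},\qquad\sum_{i<I}\eta|H_i|\le L^{-1/3}.
\end{equation}
Both $|z_i'|-|z_i|$ and $\langle X_{i+1}-X_i,X_i\rangle$ have the form bounded in (\ref{eq:spread}). Hence, for small $\zeta$ and with probability $1-o(1)$,
\begin{equation}\label{eq:steps}
\sum_i\bigl||z_i'|-|z_i|\bigr|\le1/L,\qquad\|X_{i+1}-X_i\|^2\le2\omega^4\quad\text{for all }i.
\end{equation}
We also have, with probability $1-o(1)$,
\begin{equation}\label{eq:start}
U(D_\ell,z_0)\ge(1-3/L)\,\alpha e^{-|z_0|}.
\end{equation}
If $q_{d_0}\le L-7\ln L$, this is Lemma~\ref{lem:root} with $k=1$. Otherwise $d_0=0$, and $z_0$ does not depend on $\ell$. In that case partition the leaves into the diagonals $\{\ell+s(1,\dots,1)\bmod b\}$, each of size $b$. By Lemma~\ref{lem:root}, fewer than $\lceil L^6\rceil$ leaves of each diagonal violate (\ref{eq:start}), and $b\ge L/\zeta$ is large.

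Fix a leaf satisfying (\ref{eq:errors})--(\ref{eq:start}), and drop $D_\ell$ from the notation.

\paragraph{Step 5: descent to the leaf.}
Put $\lambda(z)=\omega+U(z)/L\in[\omega,\alpha]$ and $\Phi(z)=\Psi(\lambda(z))$. We show that $|z_i|+\Phi(z_i)$ decreases by at most $o(1)$ in total.

The definition of $A_i$ gives $\lambda(z_i')\ge\lambda(z_i)\bigl(1-\omega^5-A_i/(\omega L)\bigr)$. Since $\Psi$ has slope at most one in $\ln\lambda$,
\begin{equation}\label{eq:oldstep}
\Phi(z_i')\ge\Phi(z_i)-2\omega^5-2A_i/(\omega L).
\end{equation}

We now add $y_i$. Write $\lambda=\lambda(z_i')$, and evaluate $g_j,u_j,e_j$ at $z_i'$. By (\ref{eq:kappa}) there is $\theta\in\Theta$ with $\theta\le\theta(\lambda)\le(1+1/L)\theta$. For $j\notin H_i$ it gives
\[
g_j\le\frac{L'+(e^\theta-1)\lambda L+e_j}{\theta}\le(1+1/L)\,\kappa(\lambda)(L'+e_j).
\]
Also $u_j\le1\le\kappa(\lambda)\sqrt{2/\omega}$. So for any vector $0\le y\le y_i$,
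\begin{equation}\label{eq:G}
G(y):=\frac p{\lambda L}\sum_jy_j(g_j+u_j)\le\frac{\kappa(\lambda)}\lambda\Bigl[(1+L^{-1/2})|y|+\frac{2F_i}L\Bigr].
\end{equation}

Split $y_i=y^>+y^<$, where $y^>$ contains the entries that are at least $\omega^2$. At such an entry $X_{i,j}<\eta$, so $y^>_j\le2(X_{i+1,j}-X_{i,j})$. By (\ref{eq:steps}), $|y^>|\le\|y^>\|^2/\omega^2\le8\omega^2$. Since $\kappa(\lambda)/\lambda\le3/\omega$, it follows that $G(y^>)=O(\omega)$.

The vectors $z_i'$, $y^>$ and $y^<$ have disjoint supports. The inequality $\prod(1-y_j)\ge1-\sum y_j$ therefore gives
\[
\lambda(z_i'+y^>)\ge\lambda\,(1-G(y^>)).
\]
For the small entries use $1-y_j\ge e^{-(1+\omega^2)y_j}$. Then apply Jensen's inequality to the exponential, with weights $p\,u_a(z_i'+y^>)\le p\,u_a(z_i')$ and one extra weight $\omega L$ at exponent zero. This yields
\[
\lambda(z_i'+y_i)\ge\lambda(z_i'+y^>)\exp\Bigl(-\frac{(1+\omega^2)\,G(y^<)}{1-G(y^>)}\Bigr).
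\]
Together these give $\ln\lambda(z_i'+y_i)\ge\ln\lambda-(1+O(\omega))G(y_i)$. Recall that $\Psi$ is convex in $\ln\lambda$. Its slope $\lambda/\kappa(\lambda)$ cancels the prefactor in (\ref{eq:G}), so
\begin{equation}\label{eq:newstep}
\Phi(z_i'+y_i)\ge\Phi(z_i')-(1+O(\omega))|y_i|-O(F_i/L).
\end{equation}

Since $D_\ell$ has at most $2\alpha N$ arcs, $U$ is $3\alpha^2$-Lipschitz in the maximum norm. The upper bound in (\ref{eq:sandwich}) thus gives $\Phi(z_{i+1})\ge\Phi(z_i'+y_i)-1/\alpha$. The lower bound in (\ref{eq:sandwich}), with (\ref{eq:errors}) and (\ref{eq:steps}), gives
\[
\sum_i|y_i|\le|\Gamma_\ell|-|z_0|+o(1).
\]
The right side is $O(\ln L)$, because $|z_0|\ge\|X_0\|^2-\eta L-\beta\alpha$.

Now sum (\ref{eq:oldstep}) and (\ref{eq:newstep}) over $i$. The errors total $O(\omega\ln L)=o(1)$, so
\[
|\Gamma_\ell|+\Phi(\Gamma_\ell)\ge|z_0|+\Phi(z_0)-o(1).
\]
By (\ref{eq:limit}) and (\ref{eq:start}), $\Phi(z_0)\ge\ln\lambda(z_0)+C_*\ge T-|z_0|-o(1)$. By subadditivity, $\Phi(\Gamma_\ell)\le\Psi(U(\Gamma_\ell)/L)+\sqrt{8\omega}$. Hence
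\[
|\Gamma_\ell|+\Psi\bigl(U(\Gamma_\ell)/L\bigr)\ge T-o(1),
\]
where the error depends only on $\alpha$. For large $\alpha$ this contradicts the assumption that $\Gamma_\ell$ is $\varepsilon$-good.\qed

\section{Local Algorithms and Belief-Propagation}\label{sec:alg}

We prove the lower bounds of Theorem~\ref{thm:main} in a stronger form: \emph{whp the output is not $\varepsilon$-good}. We use the standard fact that the underlying graph of $D$ converges locally, in probability, to a Poisson Galton--Watson tree.

\subsection{Local and stable algorithms}

\paragraph{Proof of Theorem \ref{thm:main}(a).}
Let $D^\circ$ be $D$ with all arcs at vertices of degree above $\ln N$ deleted. Then $D^\circ=D$ except with probability $O(1/N)$. Fix the seed and an advice string, and let $\mathcal A(D)$ be the output of the algorithm on $D^\circ$. It suffices to show that $\mathcal A(D)$ is $\varepsilon$-good for $D^\circ$ with probability at most $e^{-\sqrt N}$, uniformly in these choices. A union bound over the at most $2^{\sqrt N+1}$ strings then finishes the proof.

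Changing the state of a pair alters $D^\circ$ only in arcs at its two vertices. By the bound on the radius, it alters the occupation or observation of at most $N^{1/5}$ vertices.

Freedman's inequality \cite{Freedman} concerns a martingale with increments bounded by $B$ and conditional variances summing to at most $S$. It bounds the probability of a deviation $t$ by $2\exp(-t^2/(2S+2Bt))$. Expose the pairs one at a time. Each carries an arc with probability at most $2p$, so we may take $B=O(N^{1/5})$ and $S=O(N^{7/5})$. Hence, for any fixed $c>0$, each of $|\mathcal A(D)|$ and $U(D^\circ,\mathcal A(D))$ is within $c$ of its mean except with probability $\exp(-\Omega(N^{3/5}))$. The same holds for each overlap $\langle\mathcal A(D_\ell),\mathcal A(D_{\ell'})\rangle$ in any grid.

Suppose the probability of an $\varepsilon$-good output exceeds $e^{-\sqrt N}$. Then some $\varepsilon$-good outcome has both statistics within $c$ of their means. Taking $c$ small, we see that $\mathcal A(D)$ is whp $\varepsilon/2$-good for $D$.

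Let $q(s)$ be the expected overlap of the outputs on two copies of $D$ that share each pair with probability $s$ and are otherwise independent. This function is continuous, and $0\le q(0)\le q(1)\le L$. Take $n=\lceil L^2\rceil$, and choose $0=s_0\le\dots\le s_n=1$ so that the values $q(s_d)$ are equally spaced. Build the grid with colour probabilities $s_d-s_{d-1}$, taking $\xi$ and $b$ from Proposition~\ref{prop} for $\varepsilon/2$.

Put $\Gamma_\ell=\mathcal A(D_\ell)$. Whp all these sets are $\varepsilon/2$-good, and all overlaps are within $\xi/2$ of their means. The means depend only on the pattern, so the family is $\xi$-homogeneous. Two independent leaves below a node at depth $d$ differ in every later coordinate with probability at least $1-n/b$. Hence $|q_d-q(s_d)|\le\xi+nL/b\le1/(2L)$, and the family is gapless. This contradicts Proposition~\ref{prop}.\qed

\paragraph{Proof of Theorem \ref{thm:main}(b).}
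Overlaps need not concentrate here. We use Ramsey theory instead, as Gamarnik and K{\i}z{\i}lda\u{g} did for number partitioning \cite{GK}.

We need the product Ramsey theorem \cite[Sec.~5.1]{GRS}. Fix $n$, $b$, side lengths $m_1,\dots,m_n$ and a number of classes, and let $b'$ be large. If the boxes $B_1\times\dots\times B_n\subseteq\{1,\dots,b'\}^n$ with $\#B_c=m_c$ are divided into that many classes, then some product of $b$-element sets has all of its such boxes in one class.

A pair of leaves with a given pattern is specified by a box with sides of size one or two. Classify pairs by $\lfloor\langle\Gamma_\ell,\Gamma_{\ell'}\rangle/\xi\rfloor$, and apply the theorem once for each of the $3^n$ patterns. For some $b'$ independent of $N$, every family of side $b'$ with $|\Gamma_\ell|\le L$ then has a $\xi$-homogeneous subgrid of side $b$.

Take $n$ from the definition of stability, $\xi$ and $b$ from Proposition~\ref{prop}, and uniform colours. Run the algorithm with a single seed on a grid of side $b'$. Suppose its output is $\varepsilon$-good with probability at least $c>0$ for infinitely many $N$. Given the seed and the colours, the blocks of states indexed by a colour and a state number are independent. Applying Jensen's inequality once per coordinate, and once more to remove the conditioning, shows that all outputs are $\varepsilon$-good with probability at least $c^{(b')^n}$.

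By stability, whp $\|\Gamma_\ell-\Gamma_{\ell'}\|^2\le1/L$ whenever $\ell$ and $\ell'$ differ in at most one coordinate. In any subgrid, $x_d-x_{d-1}$ is an average of such differences. So $q_d-q_{d-1}=\E\|x_d-x_{d-1}\|^2\le1/L$. Thus, with probability bounded away from zero, one of boundedly many subgrids violates Proposition~\ref{prop}. This is a contradiction.\qed

\paragraph{Proof of Theorem \ref{thm:sizes}(b) and of the converse in Theorem \ref{thm:main}.}
Let $\Gamma$ be the greedy set, and let $\Gamma^{(r)}$ consist of its $r$-settled vertices. The set $\Gamma^{(r)}$ is the output of a local algorithm. It observes every vertex whose closed neighbourhood is $r$-settled. By Lemma~\ref{lem:local}, $U(D,\Gamma^{(r)})\le1/L$ whp when $r$ is a large constant.

Whp $\Gamma^{(r)}$ is not $\varepsilon/2$-good, so $|\Gamma|\ge|\Gamma^{(r)}|\ge T-\varepsilon$. Lemma~\ref{lem:greedy} gives the matching upper bound.

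Adding the unobserved vertices to $\Gamma^{(r)}$ gives a local algorithm whose output always dominates and whp has normalized size at most $T+\varepsilon$. Now resample each pair with probability $1/n$. The fraction of vertices whose ball changes converges in probability, as $N\to\infty$, to a limit that vanishes as $n\to\infty$. So this algorithm is stable.\qed

\begin{remark}
Theorem~\ref{thm:sizes} and Theorem~\ref{thm:main}(a) also hold in the ensemble of \cite{HZZ} with exactly $\lfloor\alpha N\rfloor$ arcs. It arises from our first ensemble by conditioning on an event of probability $\Omega(N^{-1/2})$. The failure probabilities in Theorem~\ref{thm:sizes}(a), Lemma~\ref{lem:greedy} and Theorem~\ref{thm:main}(a) are $O(1/N)$, and the local limit is unchanged.
\end{remark}

\subsection{Decimation algorithms}

A \emph{decimation algorithm} repeats the following step until all vertices are observed. It performs some parallel sweeps, each of which updates messages and vertex scores from the data within a bounded distance. It then occupies the highest-scoring unoccupied vertices, breaking ties by index. Their number is at least a fixed fraction $\rho>0$ of the number of unobserved vertices. BPD with parallel updates has this form for every value of its re-weighting parameter, and so does decimation guided by survey propagation.

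\begin{corollary}\label{cor:bpd}
Let $\varepsilon>0$ and fix $\alpha\ge\alpha_0(\varepsilon)$. A decimation algorithm with $o(\ln N/\ln\ln N)$ sweeps per step whp returns at least $(T-\varepsilon)N/\alpha$ vertices.
\end{corollary}

\begin{proof}
Stop the algorithm as soon as $U\le1$. Until then each step occupies at least $\rho N/\alpha$ vertices, so there are at most $\alpha/\rho$ steps. Given the number of sweeps and the cutoff score and index in each step, the stopped algorithm is local of radius $o(\ln N/\ln\ln N)$.

Each cutoff can be computed from the earlier ones and from the labelled ball around the last vertex chosen in that step. When all degrees are at most $\ln N$, these balls can be described in $N^{o(1)}$ bits of advice. So whp the stopped set is not $\varepsilon/2$-good. Its normalized size therefore exceeds $T-\varepsilon/2-\Psi(1/L)\ge T-\varepsilon$, and later steps only add vertices.\qed
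\end{proof}

\subsection{Regular graphs and digraphs}

Let $\mathbb T$ be the $\Delta$-regular tree, either undirected with $\Delta=\alpha$, or with independent uniform edge directions and $\Delta=2\alpha$. The latter is the local limit of the random regular digraphs of \cite{HZZ}. A \emph{factor of i.i.d.}\ is a random vertex set given by a measurable, automorphism-equivariant function of the directions and of independent uniform vertex labels. Its \emph{density} is the probability that it contains the root.

\begin{theorem}\label{thm:tree}
As $\alpha\to\infty$, the infimum of the densities of factor-of-i.i.d.\ dominating sets of $\mathbb T$ is $(\ln\alpha-\ln\ln\alpha+C_*+o(1))/\alpha$. The greedy algorithm on $\mathbb T$ has this density, up to the $o(1)$ term.
\end{theorem}

\begin{proof}
We compare with the ER ensemble by completing degrees, as in \cite{RV}. Take the matching ensemble (the third or the first) at density $\alpha'=\alpha-\alpha^{3/5}$. Replacing $\alpha$ by $\alpha'$ changes $T/\alpha$ by $o(1/\alpha)$. Delete all edges at vertices of degree above $\Delta$. Call a vertex \emph{typical} if it loses no edge and has degree at least $(1-2\alpha^{-2/5})\Delta$. By Chernoff's bound a vertex is atypical with probability at most $\exp(-\Omega(\alpha^{1/5}))$, and whp fewer than $N/\alpha^2$ arcs are deleted.

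For the upper bound take $N$ even, and complete the graph to degree $\Delta$ by a uniform matching of the missing half-edges. Discard new loops and repeated edges, and in the directed case direct the new edges at random. Whp there are $\Omega(N)$ missing half-edges. A cycle of given length with $i\ge1$ new edges has $O(N^i)$ possible positions, each of probability $O(N^{-i})$. So the completed digraph converges locally to $\mathbb T$. By Lemma~\ref{lem:local}, the greedy algorithm defines a factor-of-i.i.d.\ dominating set of $\mathbb T$ whose density is the limit of the finite greedy densities. By Lemma~\ref{lem:greedy} this is at most $(T+o(1))/\alpha$.

For the lower bound, suppose that a dominating factor has density at most $(T-3\varepsilon)/\alpha$. Add independent vertices to obtain equality. Approximate the result by an equivariant rule of finite radius, and occupy the vertices that this rule leaves unobserved. We get a finite-radius dominating rule with density between $(T-4\varepsilon)/\alpha$ and $(T-2\varepsilon)/\alpha$.

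Now complete the trimmed ER digraph to degree $\Delta$ by attaching virtual infinite trees, with fresh labels and directions. Apply the rule at each real vertex whose relevant ball is a tree. This is a local algorithm, and the density of its output $\Gamma$ converges in probability to that of the rule.

Whp, for every set $S$ with $L-2\ln L\le|S|\le L$, at most $L^5N/\alpha$ vertices have two or fewer predecessors in $S$. Indeed, for vertices outside $S$ these events are independent and have probability $O(L^4/\alpha)$. Chernoff's bound then beats the number $\exp(O(L^2N/\alpha))$ of sets.

Let $Y$ be the number of occupied predecessors, real or virtual, of a uniformly chosen real vertex. By the previous paragraph, $\PP(Y\le2)=O(L^5/\alpha)$. Condition on the underlying undirected graph, and suppose the relevant ball is a tree. If the vertex is unoccupied, then $Y\ge1$. By equivariance, its occupied predecessors form a uniform $Y$-element subset of its $\Delta$ neighbours. For a typical vertex they are all virtual with probability at most $(2\alpha^{-2/5})^Y$. So the probability that $\Gamma$ leaves the vertex unobserved is
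\[
O\bigl(\alpha^{-2/5}L^5/\alpha+\alpha^{-6/5}\bigr)=o(1/\alpha).
\]
Hence $\Gamma$ is whp $\varepsilon$-good, contrary to the proof of Theorem~\ref{thm:main}(a).\qed
\end{proof}

\section{Conclusion}

At large constant arc density the dominating set problem has two thresholds: $\ln\alpha-2\ln\ln\alpha$ for existence, and $\ln\alpha-\ln\ln\alpha+C_*$ for local and stable algorithms. The greedy algorithm already attains the second. On the scale $N/\alpha$, the decimation algorithms of Corollary~\ref{cor:bpd} therefore lose any advantage over it as $\alpha$ grows, while their distance from the minimum diverges.

Our $\alpha_0$ is very large and the relative gap is only about $\ln\ln\alpha/\ln\alpha$, so there is no conflict with the simulations in \cite{HZZ}. The lower bound does not cover all polynomial-time algorithms. In particular, we have not treated decimation of one vertex at a time, or the unbounded leaf-removal cascades of the hybrid algorithm. It would be interesting to know whether these obey the same threshold.

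\appendix

\section*{Appendix: Uniform Estimates and the MDS Size}

We use the following case of Finner's inequality \cite{Finner}. If $f_a\ge0$ are functions of independent variables, and each variable affects at most two of them, then
\begin{equation}\label{eq:finner}
\E\prod_af_a^{1/2}\le\prod_a(\E f_a)^{1/2}.
\end{equation}
It applies whenever $f_a$ depends only on the pairs containing $a$.

We also use a weighted union bound. Suppose each star in some collection has a random variable $Z$ with $\E e^{Z/p}\le1$. By Markov's inequality, $Z\le\Lambda$ for all these stars at once, except with probability at most $\sum e^{-\Lambda/p}\le e^{-1/p}$. The numbers of scales and of tuples of leaves do not depend on $N$, so we may fix these in each proof.

\paragraph{Proof of Lemma \ref{lem:root}.}
First let $v\in[0,1]^V$ have entries that are multiples of $1/\lceil L\rceil$, with $|v|\le L+1$ and $k\alpha e^{-\|v\|^2}\ge e^{-2}L^6$. Such a vector is specified by a multiset of at most $2L^2/p$ vertices, so there are at most $\exp(2L^3/p)$ of them.

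Let $S=\sum_i\sum_au_a(D_{\ell^i},v)$. Direct calculation gives $\E S\ge(1-1/L)kNe^{-|v|}$ and $\E u_a^2\le\mu:=e^{-2|v|+\|v\|^2}$. By independence of the $k$ digraphs, (\ref{eq:finner}), and the bound $e^{-2tu}\le1-2tu+2t^2u^2$, we have for $t\ge0$
\[
\E e^{-tS}\le\exp(-t\,\E S+t^2kN\mu).
\]
Optimizing $t$ gives
\[
\PP\bigl(S\le(1-2/L)kNe^{-|v|}\bigr)\le\exp\Bigl(-\frac{kNe^{-\|v\|^2}}{4L^2}\Bigr)\le\exp\Bigl(-\frac{L^4}{30p}\Bigr).
\]
So whp the lower bound holds for all these $v$.

Given $z$, round its entries independently and without bias to neighbouring multiples of $1/\lceil L\rceil$, obtaining $v$. (This is Maurey's sparsification idea.) By Chebyshev's inequality, with probability $1-O(1/N)$ uniformly in $z$, we have $|v|\le|z|+L^{-2}$ and $\|v\|^2\le\|z\|^2+2$. Averaging the bound for $v$ and using multilinearity proves the lemma.\qed

\paragraph{Proof of Lemma \ref{lem:old}.}
Fix a regular star and a set $B\subseteq\{1,\dots,K\}$. With $t=\omega^5$ put
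\[
Y_a=\sum_{k\in B}\bigl[(1-e^{-t})\,u_a(D^k,z)-t\,u_a(D^k,R^k)\bigr]\le K .
\]
Choose $a$ uniformly. List in random order the vertices $j_1,\dots,j_m$ that are predecessors of $a$ in at least one $D^k$, and record for each the digraphs in which this occurs. By permutation invariance, given this record, $(a,j_1,\dots,j_m)$ is a uniform tuple of distinct vertices. Its labels are therefore within total variation distance $(m+1)\tau+(m+1)^2/N$ of independent ideal labels.

The variable $Y_a$ is a function of the record and the labels. With ideal labels, and given the values of $z$, the variables $u_a(D^k,R^k)$ are independent Bernoulli variables with means $u_a(D^k,z)$. In that case $\E e^{Y_a}\le1$, since $1-s\le e^{-s}$. The number $m$ is binomial with mean at most $K\alpha$, so the choice of $\tau$ gives
\[
\frac1N\sum_a\E e^{Y_a}\le1+\frac1\alpha .
\]
By (\ref{eq:finner}) and the inequality of arithmetic and geometric means, $\E\exp(\frac12\sum_aY_a)\le e^{1/(2p)}$. The weighted union bound gives $p\sum_aY_a\le2\Lambda+1$ whp, for all regular stars and all $B$. Finally use $1-e^{-t}\ge t(1-t)$, and let $B$ index the positive terms in the statement.\qed

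\paragraph{Proof of Lemma \ref{lem:new}.}
Fix a star, and let $W^k$ be the set left unobserved by $R^k$ in $D^k$. For $j\notin H$ and $B\subseteq V$ put
\[
Z_j(B)=\sum_{k=1}^K\sum_{\theta\in\Theta}\exp\Bigl(\theta\,\#(\partial j^-\cap W^k\cap B)-(e^\theta-1)|W^k\cap B|-L'\Bigr),
\]
where successors are taken in $D^k$. Then $\exp(\max_ke_j(D^k,R^k))\le1+Z_j(V)$.

Condition on all pairs that meet $H$. This fixes the sets $W^k$ and the variables $Z_j(H)$. The number of successors of $j$ in $W^k\setminus H$ is binomial with mean at most $|W^k\setminus H|$. So the conditional mean of $Z_j(V)$ is at most $Z_j(H)$. Each remaining pair affects at most two of the $Z_j(V)$, and (\ref{eq:finner}) gives
\[
\E\prod_{j\notin H}(1+Z_j(V))^{1/2}\le\E\prod_{j\notin H}(1+Z_j(H))^{1/2}.
\]
Now condition only on the pairs inside $H$. This fixes the sets $W^k\cap H$. The variables $Z_j(H)$ are then independent, with means at most $K\,\#\Theta\,e^{-L'}\le K/\alpha$. By Jensen's inequality the right side is at most $(1+K/\alpha)^{N/2}\le e^{K/(2p)}$. The weighted union bound completes the proof.\qed

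\paragraph{Proof of Theorem \ref{thm:sizes}(a).}
We may assume $\varepsilon<1$, and it suffices to prove the statement with $2\varepsilon$ in place of $\varepsilon$. For $s=\lfloor(L-2\ln L-\varepsilon)/p\rfloor$, the expected number of dominating sets of size $s$ is
\[
\binom Ns\bigl(1-(1-p)^s\bigr)^{N-s}\le\exp\bigl((1-e^\varepsilon+o(1))L^2/p\bigr).
\]
This is exponentially small, which gives the lower bound.

For the upper bound put $s=\lceil(L-2\ln L+\varepsilon)/p\rceil$ and $r=(1-p)^s\le e^{-\varepsilon}L^2/\alpha$. Fix a set $B$ of $\lfloor N/L^3\rfloor$ vertices. In all three ensembles the arcs from $B$ to $V\setminus B$ are independent. Let $Z$ count the $s$-subsets of $B$ that observe all of $V\setminus B$. Two subsets with $i$ common vertices both observe a given outside vertex with probability $1-2r+r^2(1-p)^{-i}$. Hence
\[
\frac{\E Z^2}{(\E Z)^2}\le\E e^{c(i)},\qquad c(i)=\frac{Nr^2\bigl((1-p)^{-i}-1\bigr)}{(1-r)^2},
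\]
where $i$ is the intersection size of two uniform $s$-subsets of $B$.

The function $c$ is convex and vanishes at zero. Evaluating it at $s$ and at $s/2$ gives $c(i)\le(1-\varepsilon/3)Li$ for $i\le s$, and $c(i)\le\alpha^{-0.45}i$ for $i\le s/2$. A value $i>s/2$ has probability at most $2^s(s/\#B)^i\le(4L^4/\alpha)^i$, so these values contribute at most $1$ in total. The hypergeometric moment generating function is at most the binomial one \cite{Hoeffding}. The other values therefore contribute at most $\exp(2\alpha^{-0.45}s^2/\#B)\le\exp(N\alpha^{-2.4})$. Thus $\PP(Z>0)\ge\frac12\exp(-N\alpha^{-2.4})$.

Let $Y$ be the least number of vertices of $V\setminus B$ left unobserved by an $s$-subset of $B$. Changing the arcs into one vertex changes $Y$ by at most one. By the bounded differences inequality, a deviation $t$ in either direction has probability at most $e^{-2t^2/N}$. Comparing this with the lower bound on $\PP(Y=0)$ gives $\E Y\le N\alpha^{-1.2}$. So $Y\le2N\alpha^{-1.2}$ except with exponentially small probability.

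A minimizing set can be chosen independently of the pairs inside $B$. By Chernoff's bound it leaves at most $2N/(\alpha L)$ vertices of $B$ unobserved, again except with exponentially small probability. Occupying all the unobserved vertices gives a dominating set of size at most $(L-2\ln L+2\varepsilon)N/\alpha$.\qed

\end{document}
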